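\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{cond}{C}
\newcommand{\Pop}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Yh}{\hat{\overline{Y}}}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\eps}{\varepsilon}
\title{\textbf{Sampling designs that make empirical likelihood and other calibration estimators exactly unbiased in finite populations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lahiri--Midzuno--Sen design makes the ratio estimator unbiased, and volume sampling does the same for the regression estimator. We show that such a design exists for the pseudo empirical likelihood (PEML) estimator and the raking estimator with equal base weights. It exists in every finite population and for every sample size that is at least the number $p$ of calibration constraints. We also determine all the smooth calibration distances with this property. In the power family, they are exactly the distances between empirical likelihood and chi-square. An explicit elimination procedure draws the sample, and the unbiasedness costs nothing to first order. When leverages are of order $p/N$ and $p\log N=o(n)$, the estimator is asymptotically normal with the variance of the difference estimator that uses the true population regression coefficients. Under simple random sampling, in contrast, the bias can dominate the standard error once $p\gg n^{1/2}$ for raking and once $p\gg n^{3/4}$ for PEML. For bounded $p$ and large $n$, exact unbiasedness is also obtained with unequal base weights under a high entropy design.
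\end{abstract}

\section{Introduction}

Let $\Pop=\{1,\ldots,N\}$ label the units of a finite population. A sampling design $P(s)$ assigns probabilities to the subsets $s\subset\Pop$ of size $n$. Unit $i$ carries a value $Y_i$ of the study variable and a known auxiliary column vector $X_i\in\R^p$. We assume that the first coordinate of every $X_i$ is $1$ and that the $X_i$'s span $\R^p$. The population means are denoted by $\Yb$ and $\Xb$.

A calibration estimator of $\Yb$ (Deville and S\"arndal, 1992) has the form $\sum_{i\in s}c_iY_i$. Its weights are as close as possible to given base weights subject to $\sum_{i\in s}c_iX_i=\Xb$. Different distances give the generalized regression (GREG) estimator, the raking estimator and the pseudo empirical likelihood (PEML) estimator of Chen and Sitter (1999).

Dey and Chaudhuri (2023) compared many pairs of estimators and designs. Under their linear model, the smallest asymptotic mean squared error for the mean belongs to the PEML estimator under simple random sampling without replacement (SRSWOR). Its weights are positive, so plug-in estimates of variances and correlations stay in their natural ranges. It is biased, however, and jackknife bias correction increased its mean squared error in their numerical work. They also proved that the Lahiri--Midzuno--Sen (LMS) design, which removes the bias of the ratio estimator, is asymptotically equivalent to SRSWOR. Together these findings raise a question. Can the bias of the best estimator be removed in the same way, through the design, without changing the estimator or losing efficiency?

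We show that it can. Theorem \ref{t:exist} gives an unbiasing design in every finite population and for every $n\ge p$, with no regularity condition on the population. It covers every distance $\varphi$ for which $\varphi''(t)$ is nonincreasing and $t^2\varphi''(t)$ is nondecreasing. Theorem \ref{t:conv} shows that this condition is necessary. The GREG and the PEML distances are its two boundary cases. Theorems \ref{t:var} and \ref{t:clt} show that an explicit unbiasing design retains the classical variance, even when $p$ is within a logarithmic factor of $n$. Theorem \ref{t:srs} shows that SRSWOR can fail well before that point. Theorem \ref{t:pps} treats unequal probabilities.

The design of Lahiri (1951), Midzuno (1952) and Sen (1953) selects a sample with probability proportional to the denominator of the ratio estimator. Singh and Srivastava (1980) used the same device for the regression estimator. With several auxiliary variables the denominator is a determinant, and the design is called volume sampling (see Ben-Tal and Teboulle (1990) for $n=p$, and Derezi\'nski and Warmuth (2018) for $n\geq p$). These results use a closed form of the estimator, which the PEML and the raking estimators do not have. From Derezi\'nski and Warmuth (2018) we take the idea of deleting units one at a time so that the estimator is a martingale. Selection by elimination appears earlier in Till\'e (1996). Our contribution is to show that suitable deletion probabilities exist for nonlinear calibration, to find them, and to analyse the resulting design. An exactly balanced design (Deville and Till\'e, 2004) would also remove the bias, but a typical population has no exactly balanced sample.

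Another line of work keeps the design and modifies the estimator (Mickey, 1959; Sanguiao Sande and Zhang, 2020). Debiased linear regression estimators with growing $p$ were studied by Lei and Ding (2021), Chang, Middleton and Aronow (2024) and Lu, Yang and Wang (2023). The last two reach $p=o(n)$ under weaker leverage conditions than ours. Those estimators need not have nonnegative weights, so they lack the property for which the PEML estimator is used. Calibration with growing $p$ under a given design was studied by Chauvet and Goga (2022). We know of no earlier general construction of an unbiasing design for the PEML or the raking estimator, even with one auxiliary variable.

Section \ref{s:exact} contains the exact results. Section \ref{s:comp} compares the new designs with standard ones, and Section \ref{s:disc} discusses their scope. All proofs are in the Appendix.

\section{Exact unbiasedness of calibration estimators}\label{s:exact}

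For $s\subset\Pop$ of any size, define
\[
F(s)=\Big\{w\in[0,\infty)^N:\ w_i=0\text{ for }i\notin s,\ \ \sum_i w_iX_i=\Xb\Big\}.
\]
Every $w\in F(s)$ sums to one. We call $s$ \emph{feasible} if $F(s)$ is nonempty. Let $s^\circ$ be the set of units that receive positive weight from some member of $F(s)$.

A \emph{distance} is a twice continuously differentiable function $\varphi$ on $(0,\infty)$ with $\varphi''>0$. We put $\varphi(0)=\varphi(0+)\in(-\infty,\infty]$. Given base weights $d_i>0$ and a feasible $s$, the calibration weights and the calibration estimator are
\[
c(s)=\mathop{\rm argmin}_{w\in F(s)}\ \sum_{i\in s^\circ}d_i\,\varphi(w_i/d_i),
\qquad \Yh=\sum_{i\in s}c_i(s)Y_i .
\]
The minimizer exists and is unique by compactness, lower semicontinuity and strict convexity. Except in Theorem \ref{t:pps} and Remark \ref{r:pps}, the base weights are equal, as they are under SRSWOR.

The power family is defined by $\varphi_\gamma''(t)=t^{\gamma-1}$. For this family the common value of the base weights does not affect $c(s)$. Table \ref{tab} lists its usual members.

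\begin{table}[h]
\centering
\caption{Members of the power family}\label{tab}
\vspace{.2cm}
\begin{tabular}{|c|c|c|}
\hline
$\gamma$&$\varphi_\gamma(t)$&Estimator\\
\hline
$1$&$t^2/2$&GREG, restricted to nonnegative weights\\
$0$&$t\log t$&Raking (exponential tilting)\\
$-1/2$&$-4\sqrt t$&Hellinger\\
$-1$&$-\log t$&PEML\\
$-2$&$1/(2t)$&Modified chi-square\\
\hline
\end{tabular}
\end{table}

The set $s^\circ$ is needed only for degenerate configurations. Suppose that $\Xb$ is not in the span of any $p-1$ of the $X_i$'s. Then the support of each $w\in F(s)$ spans $\R^p$, and a small perturbation shows that $s^\circ=s$. For $\gamma\le0$, all the sampled units then have positive weights.

We call $P$ an \emph{unbiasing design} if it is supported on feasible samples and $E_P(\Yh)=\Yb$ for every study variable. Equivalently, $E_P\,c_i(s)=1/N$ for all $i$. We consider the following condition.

\begin{cond}\label{c:phi}
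$\varphi''(t)$ is nonincreasing and $t^2\varphi''(t)$ is nondecreasing on $(0,\infty)$.
\end{cond}

The distance $\varphi_\gamma$ satisfies C\ref{c:phi} if and only if $-1\le\gamma\le1$.

\begin{theorem}\label{t:exist}
Suppose that C\ref{c:phi} holds. For every feasible $s$ with more than $p$ units, there are probabilities $q_i$, carried by those $i\in s$ for which $s\setminus\{i\}$ is feasible, such that
\begin{equation}\label{e:mart}
c(s)=\sum_i q_i\,c(s\setminus\{i\}).
\end{equation}
Consequently, an unbiasing design of size $n$ exists in every population and for every $n$ with $p\le n\le N$.
\end{theorem}

The restriction $n\ge p$ cannot be dropped, since in general no smaller sample is feasible. The condition on the distance cannot be weakened either.

\begin{theorem}\label{t:conv}
Suppose that a distance $\varphi$ violates C\ref{c:phi}. Then there are a population, a common base weight, a size $n$ with $p<n<N$ and a study variable such that $\Yh<\Yb$ for every feasible sample of size $n$. In particular, $\varphi_\gamma$ has unbiasing designs in all populations and for all $p\le n\le N$ if and only if $-1\le\gamma\le1$.
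\end{theorem}

\begin{remark}
One design serves all study variables at once. Thus $\sum_{i\in s}c_i(s)1\{Y_i\le y\}$ is a proper distribution function and is unbiased at every $y$. The plug-in estimator of the population variance is nonnegative, and its bias is exactly $-\mathrm{var}_P(\Yh)$.
\end{remark}

We now describe an explicit unbiasing design for $\varphi=\varphi_\gamma$ with $|\gamma|\le1$. Let $s$ have $k>p$ units, and write $w=c(s)$ and $w^i=c(s\setminus\{i\})$. We call $s$ \emph{regular} if $s$ and all the sets $s\setminus\{i\}$ are feasible and give positive weight to each of their units. The Lagrange conditions then provide vectors $\mu_i$ with
\[
\varphi'(w^i_j)-\varphi'(w_j)=\mu_i^TX_j,\qquad j\in s\setminus\{i\}.
\]
This also determines $\mu_i^TX_i$, because $w_iX_i=\sum_{j\ne i}(w^i_j-w_j)X_j$. Define $k\times k$ matrices, indexed by $i,j\in s$, and a probability vector $q$ by
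\begin{equation}\label{e:q}
\Delta_{ij}=w^i_j-w_j,\qquad T_{ij}=w_j^{1-\gamma}\mu_i^TX_j,\qquad M=T-\Delta,\qquad q^T\propto w^TM^{-1}.
\end{equation}
Lemma \ref{l:M} in the Appendix shows that $M$ is invertible, that $q$ is nonnegative and that \eqref{e:mart} holds. For each feasible $s$ that is not regular, fix any solution $q$ of the linear feasibility problem \eqref{e:mart}.

The \emph{elimination design} $P^*$ starts from $s_N=\Pop$. For $k=N,\ldots,n+1$, it obtains $s_{k-1}$ by deleting one unit of $s_k$ with these probabilities. The sample is $s_n$. For $\gamma=1$, rule \eqref{e:q} is the deletion rule of volume sampling.

\begin{remark}
Take $N=4$, $n=3$, auxiliary values $-2,-1,1,2$ and study values $1,0,0,1$. To three decimals, the PEML estimate is $0.178$ if an outer unit is omitted and $0.699$ otherwise. Its expectation under SRSWOR is $0.439$. The design $P^*$ omits each outer unit with probability $0.191$ and each inner unit with probability $0.309$, and the expectation becomes $1/2$.
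\end{remark}

\section{Comparison of unbiasing designs with standard designs}\label{s:comp}

Throughout this section, $\varphi=\varphi_\gamma$ with $|\gamma|\le1$, and $n<N$. Let $e_i$ be the residuals of the population least squares regression of $Y_i$ on $X_i$. Put $\Sigma=N^{-1}\sum_iX_iX_i^T$ and
\[
S^2=\frac1N\sum_{i=1}^Ne_i^2,\qquad f=\frac1n-\frac1N,\qquad
L=\max_iX_i^T\Sigma^{-1}X_i,\qquad \eps=\Big(\frac{L\log N}{n}\Big)^{1/2}.
\]
Here $L/N$ is the largest leverage, so $p\le L\le N$. Up to the factor $N/(N-1)$, $fS^2$ is the variance under SRSWOR of the difference estimator that uses the true regression coefficients. We write $D(P\|R)=\sum_sP(s)\log(P(s)/R(s))$. A sequence of designs has \emph{high entropy} if $D(P\|R)\to0$ for some rejective designs $R$, of which SRSWOR is an example.

\begin{theorem}\label{t:var}
There are absolute constants $\eps_0>0$ and $C$ such that the following statements hold under $P^*$ whenever $\eps\le\eps_0$.\\
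$(i)$ For every study variable, $E(\Yh)=\Yb$ and
\[
\big|\mathrm{var}(\Yh)-fS^2\big|\le C\eps\, fS^2 .
\]
$(ii)$ With probability at least $1-N^{-8}$, $|nc_i(s)-1|\le C\eps$ for all $i\in s$. The inclusion probabilities satisfy $|N\pi_i/n-1|\le C\eps$.\\
$(iii)$ $D(P^*\|\mathrm{SRSWOR})\le CL^2/n$.
\end{theorem}

Part $(i)$ involves no condition on the study variable. For limit distributions, consider a sequence of populations whose index is suppressed, and the following conditions. The dimension $p$ may grow.

\begin{cond}\label{c:lev}
$L\log N/n\to0$.
\end{cond}
\begin{cond}\label{c:lind}
$S>0$, and $(NS^2)^{-1}\sum_ie_i^2\,1\{|e_i|>\eta n\sqrt f\,S\}\to0$ for every $\eta>0$.
\end{cond}

Condition C\ref{c:lind} is the condition of H\'ajek (1960) for asymptotic normality of the above difference estimator under SRSWOR.

\begin{theorem}\label{t:clt}
$(i)$ Suppose that C\ref{c:lev} and C\ref{c:lind} hold. Then, under $P^*$,
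\[
(\Yh-\Yb)/(\sqrt f\,S)\xrightarrow{\mathcal L}N(0,1).
\]
The same holds with $S^2$ replaced by $\hat S^2=\min_b\sum_{i\in s}c_i(s)(Y_i-b^TX_i)^2$.\\
$(ii)$ Suppose that C\ref{c:lev} holds and $n/N\to\lambda<1$. Let $h_i$ be vectors of fixed dimension with $N^{-1}\sum_i\|h_i\|^4=O(1)$ and $\overline h\to\mu_0$. Let $g$ be continuously differentiable near $\mu_0$, and suppose that the mean squared residual of $W_i=\nabla g(\mu_0)^Th_i$ converges to $\sigma^2>0$. Then, under $P^*$,
\[
\sqrt n\,\big(g(\hat{\overline h})-g(\overline h)\big)\xrightarrow{\mathcal L}N\big(0,(1-\lambda)\sigma^2\big).
\]
\end{theorem}

\begin{remark}
The conditions of Dey and Chaudhuri (2023) give $p=2$ and $L=O(1)$. If also $\log N=o(n)$, then $P^*$ has high entropy and the limit variance in $(ii)$ is their $\Delta_1^2$. Thus the exactly unbiased PEML strategy belongs to their class $1$, which is the best class in their comparison for the mean.
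\end{remark}

When $p$ is large, the choice of design matters to first order. Let the population consist of $m$ strata of equal size. In each stratum, let a variable $t$ take the five values $0,\pm1/\sqrt2,\pm\sqrt2$ equally often. We calibrate on the stratum indicators and their products with $t$, so that $p=2m$ and $L=3m$. Put $J=2$ if $\gamma>-1$, and $J=4$ if $\gamma=-1$. Let $Y$ be the polynomial in $t$ of degree $J$ that is orthogonal in the population to all lower degrees, scaled so that $Yt^J$ has mean one.

\begin{theorem}\label{t:srs}
For these populations and a fixed $\gamma$, suppose that C\ref{c:lev} holds and $n/N\to\lambda<1$. Under SRSWOR, the sample is feasible with probability tending to one, and
\[
\Yh-\Yb=-(1+o_p(1))\,\beta_n+O_p(n^{-1/2}),\qquad
\beta_n=\begin{cases}\frac12(1+\gamma)(1-\lambda)\,m/n,&\gamma>-1,\\[2pt] (1-\lambda^2)\,m^2/n^2,&\gamma=-1.\end{cases}
\]
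Hence $\sqrt n(\Yh-\Yb)\to-\infty$ in probability if $\gamma>-1$ and $p/n^{1/2}\to\infty$, or if $\gamma=-1$ and $p/n^{3/4}\to\infty$. Under $P^*$, the same statistic has a centred normal limit.
\end{theorem}

The absence of a bias of order $p/n$ when $\gamma=-1$ parallels the result of Newey and Smith (2004) for empirical likelihood with independent observations.

Finally, consider unequal base weights $d_i=(N\pi_i)^{-1}$, where the $\pi_i$'s may be proportional to a size variable. A result for all sample sizes is then impossible, because $c(\Pop)$ need not be uniform. For large samples the bias can still be removed exactly.

\begin{theorem}\label{t:pps}
Let $K>1$. Suppose that $L\le K$, $\sum_i\pi_i=n$, $K^{-1}\le N\pi_i/n\le K$ and $\pi_i\le1-K^{-1}$ for all $i$. There are $n_0$ and $C$, depending only on $K$, such that for $n\ge n_0$ the estimator with $d_i=(N\pi_i)^{-1}$ has an unbiasing design $P$. This design satisfies $|P(i\in s)/\pi_i-1|\le C/n$ for all $i$, and $D(P\|R)\le C/n$ for a rejective design $R$.
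\end{theorem}

\begin{remark}\label{r:pps}
The design in Theorem \ref{t:pps} is a rejective design conditioned on an event of probability $1-O(1/n)$.
\end{remark}

\section{Concluding discussion and remarks}\label{s:disc}

Theorems \ref{t:exist}, \ref{t:var} and \ref{t:clt} show that the unmodified PEML estimator can have nonnegative weights, exact calibration, exact unbiasedness and the usual asymptotic variance together. The same is true of raking. Theorem \ref{t:conv} distinguishes between calibration distances that are asymptotically equivalent for fixed $p$.

The scope of these results should be noted. The design $P^*$ requires every $X_i$, and not only $\Xb$. A direct implementation solves $O(N^2)$ convex programs, and one linear system or linear program for each deleted unit. Unbiasedness holds for means, and not for nonlinear functions of means such as the correlation coefficient. The variance bound requires small leverages, although unbiasedness does not. Finally, the populations constructed for Theorem \ref{t:conv} have $p=N-2$. That theorem concerns validity in all populations, and it does not exclude unbiasing designs for other distances in more regular ones.

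\section*{Appendix}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. We begin with two equivalent forms of C\ref{c:phi}.

\begin{lemma}\label{l:phi}
Condition C\ref{c:phi} is equivalent to
\begin{equation}\label{e:sand}
a\Big(1-\frac ab\Big)\le\frac{\varphi'(b)-\varphi'(a)}{\varphi''(a)}\le b-a\qquad\text{for all }a,b>0,
\end{equation}
and also to
\begin{equation}\label{e:three}
(z-b)\big(\varphi'(b)-\varphi'(a)\big)\le\varphi''(a)(z-a)(b-a)\qquad\text{for all }a,b>0,\ z\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The upper bound in \eqref{e:sand} says that $\varphi'$ lies below its tangents, that is, $\varphi''$ is nonincreasing. The lower bound says that $u\mapsto\varphi'(1/u)$ lies above its tangents. The derivative of this function at $u=1/t$ is $-t^2\varphi''(t)$, so it is convex exactly when $t^2\varphi''(t)$ is nondecreasing.

Let $\Lambda$ be the middle term of \eqref{e:sand}. Then \eqref{e:three} reads $z(b-a-\Lambda)+(b\Lambda-a(b-a))\ge0$. This holds for all $z\geq 0$ exactly when both brackets are nonnegative, which is \eqref{e:sand}.
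\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:exist}}]
Condition C\ref{c:phi} is unaffected by rescaling the argument of $\varphi$, so we may take the common base weight to be $1$. Write $a=c(s)$.

Suppose first that $a_i=0$ for some $i\in s$. Then $a\in F(s\setminus\{i\})\subset F(s)$. On $F(s\setminus\{i\})$, the two objectives differ only by terms $\varphi(0)$ belonging to units with $a_j=0$. These terms are finite, since the objective for $s$ is finite at $a$. Hence $c(s\setminus\{i\})=a$, and we take $q_i=1$.

Now suppose that $a_j>0$ for all $j\in s$. The space $\mathcal V=\{v\in\R^s:\sum_jv_jX_j=0\}$ is nonzero, because $s$ has more than $p$ units. Optimality of $a$ gives
\begin{equation}\label{e:stat}
\sum_{j\in s}\varphi'(a_j)v_j=0\qquad\text{for all }v\in\mathcal V.
\end{equation}
Equip $\mathcal V$ with the inner product $\langle u,v\rangle=\sum_j\varphi''(a_j)u_jv_j$. We claim that for every nonzero $v\in\mathcal V$ there is a feasible set $s\setminus\{i\}$ with
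\begin{equation}\label{e:claim}
\langle v,\ c(s\setminus\{i\})-a\rangle>0 .
\end{equation}

The coordinates of $v$ sum to zero, so one of them is negative. Hence there is $t>0$ such that $z=a+tv$ belongs to $F(s)$ and $z_i=0$ for some $i\in s$. Thus $s\setminus\{i\}$ is feasible. Put $b=c(s\setminus\{i\})$ and $A=\{j:b_j+z_j>0\}$.

The one-sided derivative of the objective at $b$ in the direction $z-b$ is nonnegative:
\[
\sum_{j\in A}(z_j-b_j)\varphi'(b_j)\ge0 .
\]
If $b_j=0<z_j$ for some $j$, this forces $\varphi'(0+)$ to be finite, and then \eqref{e:three} extends to $b=0$ by continuity. Using \eqref{e:stat} for $z-b$ and then \eqref{e:three}, we get
\[
0\le\sum_{j\in A}(z_j-b_j)\big(\varphi'(b_j)-\varphi'(a_j)\big)
\le\sum_{j\in A}\varphi''(a_j)(z_j-a_j)(b_j-a_j)<t\langle v,b-a\rangle .
\]
The last inequality holds because each $j\in s\setminus A$ contributes $\varphi''(a_j)a_j^2>0$ to its right side, and $i$ is such a unit. This proves \eqref{e:claim}.

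If $0$ were outside the convex hull of the vectors $c(s\setminus\{i\})-a\in\mathcal V$, some $v\in\mathcal V$ would have a negative inner product with all of them. This contradicts \eqref{e:claim}, so \eqref{e:mart} holds.

Finally, $c_i(\Pop)=1/N$ by Jensen's inequality. Delete units successively with probabilities satisfying \eqref{e:mart}. Then $c(s_N),c(s_{N-1}),\ldots,c(s_n)$ is a martingale, and hence $E\,c_i(s_n)=1/N$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:conv}}]
We construct a population in which $F(\Pop)$ is a triangle and the minimizers on its three sides all lie on one side of a line through $c(\Pop)$.

By Lemma \ref{l:phi} and continuity, \eqref{e:three} fails for some $a,b,z>0$. Put
\[
\psi(t)=\frac{\varphi'(a+t)-\varphi'(a)}{\varphi''(a)},\qquad \Psi(\xi,\eta)=(\eta-\xi)\psi(\xi)-\xi\eta .
\]
Then $\psi(t)=t+o(t)$ as $t\to0$. With $\xi_0=b-a$ and $\eta_0=z-a$, we have $\Psi_0=\Psi(\xi_0,\eta_0)>0$. Define $\kappa$ by $\xi_0\eta_0-\kappa a/2=-\Psi_0/2$. Let the random pair $(\xi,\eta)$ equal $(\xi_0,\eta_0)$ with probability $\delta$, and equal each of the two points
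\[
\Big(-\frac{\delta(\xi_0\pm\kappa)}{1-\delta},\ -\frac{\delta\eta_0}{1-\delta}\pm\frac a2\Big)
\]
with probability $(1-\delta)/2$. Then $E\xi=E\eta=0$, $E\xi\eta=-\delta\Psi_0/2+O(\delta^2)$ and $E\Psi(\xi,\eta)=\delta\Psi_0+o(\delta)$. Fix a rational $\delta>0$ so small that $a+\xi>0$, $a+\eta>0$ and
\[
E\xi\eta<0<E(\eta-\xi)\psi(\xi).
\]

Let $\Phi(\alpha,\beta)=E\varphi(a+\alpha\xi+\beta\eta)$. Its derivative at $(1,0)$ in the direction of the point $(0,1)$ is $\varphi''(a)E(\eta-\xi)\psi(\xi)>0$. Its derivative at $(-\tau,0)$ in the direction of the point $(0,1)$ is $\varphi''(a)(-\tau E\xi\eta+o(\tau))$, which is positive for small $\tau>0$. Let $\mathcal T$ be the triangle with vertices
\[
(0,1),\qquad(1+\tau,-\tau),\qquad(-\tau(1+\tau),-\tau).
\]
The origin is interior to $\mathcal T$. The points $(1,0)$ and $(-\tau,0)$ are interior to the two sides that meet at $(0,1)$. Fix $\tau$ so small that, in addition, $a+\alpha\xi+\beta\eta>0$ on $\mathcal T$.

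We attach to each unit $j$ an affine function $\ell_j$ on the plane with $\ell_j(0,0)=a$. There are three groups of units.
\begin{itemize}
\item[(a)] The first group has $m$ units. They carry the three possible functions $a+\alpha\xi+\beta\eta$ in the proportions $\delta$, $(1-\delta)/2$ and $(1-\delta)/2$.
\item[(b)] The second group has three units. Their functions $\ell_1,\ell_2,\ell_3$ vanish on the respective sides of $\mathcal T$.
\item[(c)] The third group has $r$ units. Each carries $a-r^{-1}\sum_{j=1}^3(\ell_j-a)$, where $r$ is fixed so large that this function is positive on $\mathcal T$.
\end{itemize}
Then $\sum_j\ell_j=Na$. The vectors $w=(\ell_j(\alpha,\beta)/(Na))_{j\le N}$ form a two-dimensional affine plane through the uniform weights. Choose as auxiliary variables a basis of the orthogonal complement of its direction space, beginning with the constant vector. Then $p=N-2$, and $F(\Pop)$ is the image of $\mathcal T$. Take the base weight $1/(Na)$, so that the objective is proportional to $\sum_j\varphi(\ell_j)$.

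There are exactly three feasible samples of size $n=N-1$, one for each side of $\mathcal T$. On each side, the objective is $m\Phi$ plus terms that do not depend on $m$ and are differentiable in the interior of that side. For large $m$, its derivatives at $(1,0)$ and $(-\tau,0)$ in the direction of $(0,1)$ are therefore positive. By convexity, the minimizers on these two sides have $\beta<0$. On the third side, $\beta=-\tau$.

The coordinate $\beta$ is an affine function of $w$, and $\sum_jw_j=1$. Hence there is a study variable with $\sum_jw_jY_j=\beta$ on $F(\Pop)$. It has $\Yb=0$, while $\Yh<0$ for all three samples.
\end{proof}

From now on, $\varphi=\varphi_\gamma$ with $|\gamma|\le1$. For a regular $s$, let $\mathbf X$ be the matrix with rows $X_j^T$, $j\in s$. Let $H$ be the projection onto the column space of $\mathbf X$ that is orthogonal for the inner product $(u,v)=\sum_{j\in s}w_j^{1-\gamma}u_jv_j$.

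\begin{lemma}\label{l:M}
For a regular $s$, the matrix $M$ has an entrywise nonnegative inverse, and
\begin{equation}\label{e:fact}
T=MH,\qquad\Delta=-M(I-H).
\end{equation}
The vector $q$ in \eqref{e:q} satisfies \eqref{e:mart}.
\end{lemma}

\begin{proof}
By \eqref{e:sand},
\begin{equation}\label{e:off}
0\le-M_{ij}\le\Delta_{ij}^2/w^i_j\qquad\text{for }j\ne i.
\end{equation}
The vector $z=(w_j^\gamma)_{j\in s}$ is in the column space of $\mathbf X$. This follows from the Lagrange condition if $\gamma\ne0$, and $z$ is constant if $\gamma=0$. Calibration gives $\Delta\mathbf X=0$, and so $\Delta z=0$. By calibration and the lower bound in \eqref{e:sand},
\[
(Mz)_i=(Tz)_i=\mu_i^T\Xb=\sum_{j\ne i}w^i_j\big(\varphi'(w^i_j)-\varphi'(w_j)\big)\ge\sum_{j\ne i}z_j\Delta_{ij}=z_iw_i>0 .
\]
Thus $M\,\mathrm{diag}(z)$ has nonpositive off-diagonal entries and positive row sums. After division by its diagonal, a Neumann series shows that it has a nonnegative inverse. Hence so does $M$.

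Next, $\Delta H=0$. Also, $T(I-H)=0$, because $(Tu)_i=(\mathbf X\mu_i,u)$. These two identities give \eqref{e:fact}. Finally, $w^T(I-H)u=(z,(I-H)u)=0$ for every $u$. Therefore $q^T\Delta=0$, which is \eqref{e:mart}.
\end{proof}

A nonsingular linear transformation of the $X_i$'s changes neither the weights nor the design. We therefore assume that $\Sigma=I$, so that $\|X_i\|^2\le L$. Through the proof of Theorem \ref{t:clt}, $c$ and $C$ denote positive absolute constants that may change from line to line.

Fix $0<\delta\le1/2$. We call a feasible $s$ of size $k$ \emph{good} if its weights $w=c(s)$ satisfy
\[
\max_{j\in s}|kw_j-1|\le\delta\quad\text{and}\quad\|B-I\|\le\delta,\qquad\text{where }B=\sum_{j\in s}w_jX_jX_j^T.
\]

\begin{lemma}\label{l:local}
If $s$ is good and $L/k$ is smaller than a suitable absolute constant, then $s$ is regular and the following bounds hold, with constants not depending on $\delta$.\\
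$(i)$ $|\Delta_{ij}|\le CL/k^2$ for $i\ne j$, and $\sum_{i\ne j}\Delta_{ij}^2\le CL/k^3$ for each $j$.\\
$(ii)$ $\|kM-I\|\le\delta+CL/k$ and $\|\Delta\|\le C/k$.\\
$(iii)$ $|kq_i-1|\le CL/k$ for each $i$.
\end{lemma}

\begin{proof}
The eigenvalues of $\mathbf X^T\mathbf X$ lie in $[k/3,3k]$. If $L\le k/12$, they remain at least $k/4$ after one row is removed.

Fix $i\in s$. For $\theta\in\R^p$, define $\omega_j(\theta)$ by $\varphi'(k\omega_j)=\varphi'(kw_j)+\theta^TX_j$. We have $kw_j\in[1/2,3/2]$, and $1/4\le\varphi''\le16$ on $[1/4,2]$. Hence, for $\|\theta\|\le1/(16\sqrt L)$, the value $k\omega_j$ is well defined and lies in $[1/4,2]$. Moreover, $k(\omega_j-w_j)$ equals $\theta^TX_j$ times a factor in $[1/16,4]$. It follows that
\[
\theta^T\Big(\sum_{j\ne i}(\omega_j(\theta)-w_j)X_j-w_iX_i\Big)\ge c\|\theta\|^2-\frac{2\sqrt L}{k}\|\theta\| .
\]
The right side is positive on a sphere of radius $C\sqrt L/k$, which lies in the above ball when $L/k$ is small. By Brouwer's theorem, the vector in brackets vanishes at some $\theta_i$ inside that sphere.

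The weights $\omega_j(\theta_i)$, $j\ne i$, are positive and calibrated. They satisfy the Lagrange condition, since $\varphi'(\omega_j)-\varphi'(w_j)=k^{-\gamma}\theta_i^TX_j$. They therefore equal $w^i$. Thus $s$ is regular, and $T_{ij}=(kw_j)^{1-\gamma}\theta_i^TX_j/k$. In particular,
\begin{equation}\label{e:rows}
|T_{ij}|\le\frac{CL}{k^2},\qquad\sum_jT_{ij}^2\le\frac{CL}{k^3},\qquad|\Delta_{ij}|\le C|T_{ij}|\ \text{ for }j\ne i.
\end{equation}

We next bound the columns of $T$. Put $\kappa=\max_j\sum_iT_{ij}^2$ and $\Gamma=M-\mathrm{diag}(w)$. Then $\Gamma_{ii}=T_{ii}$, and $|\Gamma_{ij}|\le CkT_{ij}^2$ for $j\ne i$ by \eqref{e:off}. The absolute row sums of $\Gamma$ are at most $CL/k^2$, and its absolute column sums are at most $C(L/k^2+k\kappa)$. The squared operator norm is at most the product of these two bounds, so
\[
\|M\|^2\le C/k^2+CL\kappa/k .
\]
With $\Omega=\mathrm{diag}((kw_j)^{1-\gamma})$, we have
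\begin{equation}\label{e:H}
H=\mathbf X(\mathbf X^T\Omega\mathbf X)^{-1}\mathbf X^T\Omega .
\end{equation}
Hence $\|H\|\le C$, and every column of $H$ has squared norm at most $CL/k$. The identity $T=MH$ now gives
\[
\kappa\le CL/k^3+C(L/k)^2\kappa .
\]
For small $L/k$, we conclude that $\kappa\le CL/k^3$. Together with \eqref{e:rows}, this proves $(i)$.

Both the row sums and the column sums of $|\Gamma|$ are now at most $CL/k^2$. With \eqref{e:fact}, this proves $(ii)$. Finally, $\tilde q^T=w^TM^{-1}$ satisfies $w_j(\tilde q_j-1)=-\sum_i\tilde q_i\Gamma_{ij}$. Hence $\max_j|\tilde q_j-1|\le C(L/k)\max_j|\tilde q_j|$, and $(iii)$ follows on normalizing $\tilde q$.
\end{proof}

We use the matrix Freedman inequality (Tropp, 2011). Let $(A_l)$ be a martingale of symmetric $p\times p$ matrices with $A_0=0$. Suppose that its increments have norm at most $b$, and that the sum of the conditional expectations of their squares has norm at most $v$. Then
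\begin{equation}\label{e:freed}
\Pr\Big(\max_l\|A_l\|\ge t\Big)\le2p\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
\end{equation}

\begin{lemma}\label{l:good}
There are absolute constants $K_0$ and $\eps_0$ such that, if $\eps\le\eps_0$ and $\delta=K_0\eps$, then all of $s_N,\ldots,s_n$ are good with probability at least $1-N^{-8}$.
\end{lemma}

\begin{proof}
The set $s_N$ is good. Stop all the processes below at the first set that is not good. Since $L/k\le L/n\le C\eps^2$, Lemma \ref{l:local} applies to every step before stopping.

The matrix $B$ is a martingale by \eqref{e:mart}. Deleting $i$ changes it by $G_i=\sum_j\Delta_{ij}X_jX_j^T$, and
\[
\|G_i\|\le w_iL+3k\max_{j\ne i}|\Delta_{ij}|\le CL/k .
\]
For a unit vector $u$,
\[
\sum_iq_i\|G_iu\|^2\le\frac Ck\|\Delta\|^2\sum_{j\in s}\|X_j\|^2(X_j^Tu)^2\le\frac{CL}{k^2}.
\]
Thus \eqref{e:freed} applies to $B-I$ with $b,v\le CL/n$.

For a fixed $j$, consider the process that equals $kc_j(s_k)$ while $j\in s_k$ and keeps its last such value after $j$ is deleted. It starts at $1$. While $j$ is present, its increment is $(k-1)\Delta_{ij}-w_j$ if $i\ne j$ is deleted, and $0$ if $j$ is deleted. By Lemma \ref{l:local}, this increment is bounded by $CL/k$ and has conditional second moment at most $CL/k^2$. By \eqref{e:mart}, its conditional mean is
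\[
(k-1)w_j-(1-q_j)kw_j=w_j(kq_j-1),
\]
which is at most $CL/k^2$ in absolute value. The total drift is thus at most $CL/n\le\delta/2$ for small $\eps_0$. The scalar case of \eqref{e:freed} applies to the martingale part, again with $b,v\le CL/n$.

Taking $t=\delta/2$, we find that some set fails to be good with probability at most
\[
2(p+N)\exp(-c\delta^2n/L)\le4N^{1-cK_0^2}.
\]
Choose $K_0$ large, and then choose $\eps_0$ small enough for the preceding requirements and for $K_0\eps_0\le1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:var}}]
Unbiasedness follows from \eqref{e:mart}. Take $\delta$ as in Lemma \ref{l:good}, and define
\[
Z_k=\sum_jc_j(s_k)e_j,\qquad Q_k=\sum_jc_j(s_k)e_j^2,\qquad U_k=\sum_jc_j(s_k)e_jX_j .
\]
These are martingales as $k$ decreases. They satisfy $Z_N=0$, $Q_N=S^2$, $U_N=0$ and $Z_n=\Yh-\Yb$. Note also that $f=\sum_{k=n+1}^N1/(k(k-1))$.

Each of $e_j^2$, $Z_k^2$, $Q_k$ and $\|U_k\|^2$ is at most $N^2S^2$. In every expectation below, the steps from sets that are not good therefore contribute at most $CN^{-5}S^2$ in total. This is at most $C\eps^2fS^2$, because $f\ge N^{-2}$ and $\eps^2\ge c/N$. We absorb these contributions into the bounds.

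Let $s_k$ be good, and write $e=(e_j)_{j\in s_k}$, so that $\|e\|^2\le2kQ_k$. By Lemma \ref{l:local},
\[
E\big(\|U_{k-1}-U_k\|^2\,\big|\,s_k\big)\le\frac Ck\|\Delta\|^2L\|e\|^2\le\frac{CLQ_k}{k^2}.
\]
Summing over the steps gives
\begin{equation}\label{e:U}
E\|U_k\|^2\le C\eps^2S^2,\qquad n\le k\le N .
\end{equation}
The diagonal entries of $\Omega$ in \eqref{e:H} are $kw_j+O(\eps)$. Hence $\|\mathbf X^T\Omega e-kU_k\|\le C\eps\sqrt k\,\|e\|$, and so
\[
\|He\|^2\le Ck\big(\|U_k\|^2+\eps^2Q_k\big).
\]
By \eqref{e:fact} and Lemma \ref{l:local}$(ii)$, the same bound holds for $\|k\Delta e+e\|^2$.

Let $i_k$ be the unit deleted from $s_k$. For a good $s_k$, we have $Z_{k-1}-Z_k=(\Delta e)_{i_k}$ and $q_i\le C/k$. Using \eqref{e:U}, we can therefore write
\begin{equation}\label{e:inc}
Z_{k-1}-Z_k=-\frac{e_{i_k}}{k}+\rho_k,\qquad\text{where}\quad\sum_{k=n+1}^NE\rho_k^2\le C\eps^2fS^2 .
\end{equation}
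For a good $s_k$ we also have $q_i=(1+O(\eps))w_i$, and thus
\[
E\big(e_{i_k}^2/k^2\,\big|\,s_k\big)=(1+O(\eps))\frac{Q_k}{k(k-1)} .
\]
Put $V=\sum_{k=n+1}^NE((Z_{k-1}-Z_k)^2\mid s_k)$. The last two displays and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:V}
E\Big|V-\sum_{k=n+1}^N\frac{Q_k}{k(k-1)}\Big|\le C\eps fS^2 .
\end{equation}
Since $\mathrm{var}(\Yh)=EV$ and $EQ_k=S^2$, part $(i)$ follows.

The first statement in $(ii)$ is contained in Lemma \ref{l:good}. It gives $1/N=Ec_i(s_n)=(1+O(\eps))\pi_i/n+O(N^{-8})$, which is the second statement.

Uniform deletions produce SRSWOR. The divergence between the laws of the final samples is at most the divergence between the laws of the paths. By the chain rule, the latter is $\sum_kE\sum_iq_i\log(kq_i)$. For a good set, the inner sum is at most $k^{-1}\sum_i(kq_i-1)^2\le CL^2/k^2$. For any set it is at most $\log N$. This proves $(iii)$.
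\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:clt}}]
Fix $\eta>0$, and split $e_j^2$ according to whether $|e_j|\le\eta\sqrt n\,S$. By Theorem \ref{t:var}$(i)$, the calibration estimator of the mean of the truncated part has variance at most $C\eta^2S^4$. The estimator of the other part is nonnegative. Its expectation is $o(S^2)$ by C\ref{c:lind}, since $n\sqrt f\le\sqrt n$. As $\eta$ is arbitrary, $E|Q_n-S^2|=o(S^2)$.

The martingale property gives $E|Q_k-S^2|\le E|Q_n-S^2|$ for $k\ge n$. Hence \eqref{e:V} shows that $V/(fS^2)\to1$ in probability.

Put $t=\eta\sqrt f\,S$. On good sets $q_i\le Cw_i$, and $Ec_i(s_k)=1/N$. Therefore
\[
\sum_{k=n+1}^N E\Big(\frac{e_{i_k}^2}{k^2}1\{|e_{i_k}|>kt\}\Big)\le\frac{Cf}{N}\sum_{i=1}^Ne_i^21\{|e_i|>nt\}+C\eps^2fS^2=o(fS^2).
\]
Combine this with \eqref{e:inc} and the inequality $(a+b)^21\{|a+b|>2t\}\le4a^21\{|a|>t\}+4b^2$. It follows that the increments of $Z_k/(\sqrt f\,S)$ satisfy the Lindeberg condition. A martingale array that satisfies this condition, and whose conditional variances have a sum converging in probability to one, has a standard normal limit (Hall and Heyde, 1980, Section 3.2).

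For a good $s_n$, we have $\hat S^2=Q_n-U_n^TB^{-1}U_n$. Thus $\hat S^2/S^2\to1$ in probability by \eqref{e:U}. This proves $(i)$.

For $(ii)$, Theorem \ref{t:var}$(i)$ gives $\hat{\overline h}-\overline h=O_p(n^{-1/2})$. Hence
\[
g(\hat{\overline h})-g(\overline h)=\hat{\overline W}-\overline W+o_p(n^{-1/2}).
\]
The fitted values in the population regression of $W_i$ on $X_i$ are bounded by $\sqrt L\,(N^{-1}\sum_iW_i^2)^{1/2}=o(\sqrt n)$. So a residual exceeding a fixed multiple of $\sqrt n$ is eventually at most $2|W_i|$ in absolute value. The fourth moment condition then implies C\ref{c:lind} for these residuals, and $(i)$ applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:srs}}]
Here $\Yb=0$, $e_i=Y_i$ is bounded and $S$ is a positive constant. The statement about $P^*$ follows from Theorem \ref{t:clt}.

Consider SRSWOR. By C\ref{c:lev}, $(n/m)/\log N\to\infty$. We apply the exponential bounds for sampling without replacement (Hoeffding, 1963) and a union bound. With probability tending to one, every stratum then has sample size $(1+o(1))n/m$, and its five sample frequencies are within $o(1)$ of $1/5$.

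The calibration problem separates over the strata. On the above event, $\Yh$ is the average over the strata of a function $\mathcal F$ of the sample frequencies. This function is smooth near the uniform frequencies by the implicit function theorem. Replace it by a smooth function on the whole simplex that agrees with it near that point. This changes $\Yh$ only on an event whose probability tends to zero.

Given the stratum sample sizes, the strata are sampled independently by SRSWOR, so the conditional variance of the average is $O(1/n)$. It remains to expand $E\mathcal F$ for one stratum, with sample size $r=(1+o(1))n/m$ and sampling fraction tending to $\lambda$.

Let $\langle\cdot\rangle$ denote the stratum mean. Let $a_j$ be the sample mean of $Yt^j$, and let $b_j$ be the sample mean of $t^j-\langle t^j\rangle$. Write $O_j$ for a term bounded by a constant times the $j$th power of the deviation of the sample frequencies. Then $E|O_j|=O(r^{-j/2})$. We use the standard moments of SRSWOR sample means of bounded centred variables $u_1,\ldots,u_4$:
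\begin{align*}
E(\bar u_1\bar u_2)&=(1-\lambda+o(1))\,\langle u_1u_2\rangle/r,\\
r^2E(\bar u_1\bar u_2\bar u_3)&=A_3\langle u_1u_2u_3\rangle+o(1),\\
r^2E(\bar u_1\bar u_2\bar u_3\bar u_4)&=A_4\big(\langle u_1u_2\rangle\langle u_3u_4\rangle+\langle u_1u_3\rangle\langle u_2u_4\rangle+\langle u_1u_4\rangle\langle u_2u_3\rangle\big)+o(1).
\end{align*}
Here $A_3=(1-\lambda)(1-2\lambda)$ and $A_4=(1-\lambda)^2$. The first moment in this list is exactly zero when $\langle u_1u_2\rangle=0$. We have $\langle t\rangle=\langle t^3\rangle=0$, $\langle t^2\rangle=1$, $\langle Yt^j\rangle=0$ for $j<J$, and $\langle Yt^J\rangle=1$.

Let $\gamma>-1$. The weights are proportional to $G(\theta t)$, where
\[
G(u)=(1+\gamma u)^{1/\gamma}=1+u+\tfrac12(1-\gamma)u^2+O(|u|^3),
\]
with $G(u)=e^u$ if $\gamma=0$. Calibration gives $\theta=-b_1+O_2$. Hence
\[
\mathcal F=a_0-a_1b_1+\tfrac12(1-\gamma)b_1^2+O_3,
\]
and $rE\mathcal F\to-\frac12(1+\gamma)(1-\lambda)$.

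Let $\gamma=-1$. The weights are $1/(r(1+ut))$, where $u$ makes the sample mean of $t/(1+ut)$ zero. Expanding this equation and the estimator gives
\begin{align*}
u&=b_1-b_1b_2+b_1b_2^2+b_1^2b_3-\langle t^4\rangle b_1^3+O_4,\\
\mathcal F&=a_0-ua_1+u^2a_2-u^3a_3+u^4+O_5 .
\end{align*}
The variables $a_0,\ldots,a_3$ are centred, and $a_j$ is uncorrelated with $b_l$ when $j+l<4$. The moment formulas therefore give
\begin{align*}
r^2E(-ua_1)&\to A_3-A_4,& r^2E(u^2a_2)&\to A_3-2A_4,\\
r^2E(-u^3a_3)&\to-3A_4,& r^2E(u^4)&\to3A_4 .
\end{align*}
Thus $r^2E\mathcal F\to2A_3-3A_4=-(1-\lambda^2)$. All the expansions are uniform over the strata, and the theorem follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:pps}}]
Constants may now depend on $K$. Note that $p\le K$ and $d_i\le K/n$. As before, take $\Sigma=I$. Put $\hat X=\sum_{i\in s}d_iX_i$, and let $\zeta(s)$ be the vector of all the entries of $\hat X-\Xb$ and $\sum_{i\in s}d_iX_iX_i^T-I$. This vector is bounded. Let $\mathcal G=\{s:\|\zeta(s)\|\le\eta\}$ for a small constant $\eta>0$.

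Let $G$ be as in the preceding proof. For $s\in\mathcal G$ and small $\theta$,
\[
\theta^T\Big(\sum_{i\in s}d_iG(\theta^TX_i)X_i-\Xb\Big)\ge c\|\theta\|^2-\|\zeta\|\|\theta\| .
\]
As in Lemma \ref{l:local}, it follows that $s$ is feasible and $c_i(s)=d_iG(\theta^TX_i)$ with $\|\theta\|\le C\|\zeta\|$. Expanding the calibration equation gives $\theta=-(\hat X-\Xb)+O(\|\zeta\|^2)$. Hence
\begin{equation}\label{e:ci}
c_i(s)=d_i\big(1-X_i^T(\hat X-\Xb)+O(\|\zeta\|^2)\big),\qquad i\in s\in\mathcal G .
\end{equation}

A rejective design of size $n$ has probabilities proportional to $\prod_{i\in s}\alpha_i$ for some $\alpha_i>0$. We use the following standard facts (see Chen, Dempster and Liu, 1994). Every vector in $(0,1)^N$ with sum $n$ is the vector of inclusion probabilities of a unique rejective design. This vector is the mean parameter of an exponential family, so the design depends continuously on it. The inclusion indicators are pairwise negatively correlated. Given $i\in s$, the rest of the sample is again rejective.

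For $a$ in the cube $\mathcal A=[-n^{-1/2},n^{-1/2}]^N$, put $\bar a=\sum_i\pi_ia_i/n$. For large $n$, the numbers $\pi_i(1+a_i-\bar a)$ lie in $(0,1)$ and sum to $n$. Let $R_a$ be the rejective design with these inclusion probabilities. Negative correlation and the fixed sample size give
\[
\sum_j\big|R_a(j\in s\mid i\in s)-R_a(j\in s)\big|\le2 .
\]
Let $\Pi$ be the orthogonal projection on $\R^N$ given by $(\Pi a)_i=X_i^T\sum_ja_jX_j/N$. It fixes the constant vectors. The last display implies
\[
E_{R_a}\big(X_i^T(\hat X-\Xb)\,\big|\,i\in s\big)=(\Pi a)_i-\bar a+O(1/n).
\]
In the same way, every entry of $\zeta$ has conditional mean $O(n^{-1/2})$. Its conditional variance is $O(1/n)$, as one sees by splitting its summands into positive and negative parts and using negative correlation. Thus $E_{R_a}\|\zeta\|^2$ and $R_a(\mathcal G^c)$ are $O(1/n)$, both unconditionally and given $i\in s$.

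Let $P_a=R_a(\cdot\mid\mathcal G)$. By \eqref{e:ci},
\begin{align}
NE_{P_a}c_i(s)&=(1+a_i-\bar a)\big(1-(\Pi a)_i+\bar a+O(1/n)\big)\notag\\
&=1+a_i-(\Pi a)_i+r_i(a),\label{e:bias}
\end{align}
where $\max_i|r_i(a)|\le C/n$ uniformly on $\mathcal A$. The function $r$ is continuous, because $\mathcal G$ does not depend on $a$. Calibration gives $\sum_i(NE_{P_a}c_i(s)-1)X_i=0$, and hence $\Pi r(a)=0$.

For large $n$, the map $-r$ sends $\mathcal A$ into itself. By Brouwer's theorem, there is $a$ with $a=-r(a)$. Then $\Pi a=0$, and \eqref{e:bias} shows that $P_a$ is an unbiasing design.

Moreover, $\max_i|a_i|\le C/n$. Therefore
\[
P_a(i\in s)=\pi_i(1+a_i-\bar a)\,\frac{R_a(\mathcal G\mid i\in s)}{R_a(\mathcal G)}=\pi_i(1+O(1/n)),
\]
and $D(P_a\|R_a)=-\log R_a(\mathcal G)=O(1/n)$.
\end{proof}

\section*{References}
{\footnotesize
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
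\item Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.} 139, 165--170.
\item Chang, H., Middleton, J. A. and Aronow, P. M. (2024). Exact bias correction for linear adjustment of randomized controlled trials. \emph{Econometrica} 92, 1503--1519.
\item Chauvet, G. and Goga, C. (2022). Asymptotic efficiency of the calibration estimator in a high-dimensional data setting. \emph{J. Statist. Plann. Inference} 217, 177--187.
\item Chen, J. and Sitter, R. R. (1999). A pseudo empirical likelihood approach to the effective use of auxiliary information in complex surveys. \emph{Statist. Sinica} 9, 385--406.
\item Chen, X.-H., Dempster, A. P. and Liu, J. S. (1994). Weighted finite population sampling to maximize entropy. \emph{Biometrika} 81, 457--469.
\item Derezi\'nski, M. and Warmuth, M. K. (2018). Reverse iterative volume sampling for linear regression. \emph{J. Mach. Learn. Res.} 19. arXiv:1806.01969.
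\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.
\item Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. \emph{Biometrika} 91, 893--912.
\item Dey, A. and Chaudhuri, P. (2023). A comparison of estimators of mean and its functions in finite populations. arXiv:2305.15019.
\item H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5, 361--374.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Lahiri, D. B. (1951). A method of sample selection providing unbiased ratio estimates. \emph{Bull. Int. Statist. Inst.} 33, 133--140.
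\item Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108, 815--828.
\item Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.
\item Mickey, M. R. (1959). Some finite population unbiased ratio and regression estimators. \emph{J. Amer. Statist. Assoc.} 54, 594--612.
\item Midzuno, H. (1952). On the sampling system with probability proportionate to sum of sizes. \emph{Ann. Inst. Statist. Math.} 3, 99--107.
\item Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica} 72, 219--255.
\item Sanguiao Sande, L. and Zhang, L.-C. (2020). Design-unbiased statistical learning in survey sampling. arXiv:2003.11423.
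\item Sen, A. R. (1953). On the estimate of the variance in sampling with varying probabilities. \emph{J. Indian Soc. Agric. Statist.} 5, 119--127.
\item Singh, P. and Srivastava, A. K. (1980). Sampling schemes providing unbiased regression estimators. \emph{Biometrika} 67, 205--209.
\item Till\'e, Y. (1996). An elimination procedure for unequal probability sampling without replacement. \emph{Biometrika} 83, 238--241.
\item Tropp, J. A. (2011). Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16, 262--270.
\end{list}}

\end{document}
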